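# A Short Proof of the Task Satisfaction Theorem for Multi-agent STL Control based on Prescribed Performance Observers

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof, under its original assumptions, of the main theorem of Zaccherini, Liu and Dimarogonas on observer-based control of multi-agent systems under Signal Temporal Logic (STL) specifications. The theorem guarantees task satisfaction for agents with full-row-rank input matrices and bounded disturbances. It requires acyclic task dependencies, communication between task neighbors within each cluster, regular robustness functions, and suitably designed and initialized performance funnels. The existing proof analyzes observers and controllers separately and joins them by induction. We show instead that all task errors and observer disagreements obey one differential equation with a block-triangular gain matrix, so that a single Lyapunov inequality suffices. Read literally, the original regularity assumption admits only individual tasks. Our proof uses just three of its consequences, which also admit collaborative tasks: compactness of the funnel set, nonvanishing gradients on that set, and acyclicity of the cluster-induced graph. A four-agent example shows that the third cannot be omitted.**

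***Index Terms*—Multi-agent systems, Signal Temporal Logic, Observer-based control, Prescribed performance control, Diagonal scaling.**

## I. Introduction

Teams of robots are often asked to meet requirements that combine space and time while exchanging information only with nearby agents. Signal Temporal Logic (STL) [1] expresses such requirements, and its robust semantics [2] turns them into inequalities on the state. Prescribed Performance Control (PPC) [3] can enforce these inequalities by confining each robustness function to a time-varying funnel. This was done for a single system in [4], and in [5] for multi-agent systems (MAS) in which collaborating agents communicate directly.

To allow collaboration without a direct link, Zaccherini, Liu and Dimarogonas [6] supply the missing states through a $k$-hop Prescribed Performance State Observer ($k$-hop PPSO). Their main result [6, Thm. 2] states that the resulting controller satisfies the global specification. The difficulty is that their observer analysis needs bounded inputs, whereas the inputs are known to be bounded only once the task funnels are known to be invariant.

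For this reason, [6] carries out three Lyapunov analyses: for the observer, for the leaf clusters, and for the other clusters. Each is followed by an invariance argument based on the auxiliary function $1-\exp(-V)$ of [5], and an induction over the clusters joins them. The preliminary version [7] has the same inductive structure. The later work [8] extends the observer to directed switching graphs and again assumes bounded actuation.

This paper treats observers and controllers together. Each of them drives a vector of constrained quantities through a positive definite gain matrix. In a suitable order, these matrices are the diagonal blocks of one block-triangular matrix, and a diagonal scaling makes the remaining blocks negligible.

The tools are not new. Weighted sums of Lyapunov functions for triangular interconnections are classical [9], and diagonal weights are used for PPC over directed graphs in [8], [10], [11]. Bounding the transformed errors and then continuing the solution is standard in PPC; see [4]. The design, and the observation that acyclic tasks have linearly independent gradients, are taken from [6], which builds on [5]. What is added here is the joint triangular form of the observer-controller loop.

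The paper makes two contributions:

- Compared to [6], [7], the theorem follows from one Lyapunov inequality. The proof needs no separate observer theorem, no intermediate input bounds, no auxiliary function, and no induction over clusters.
- We isolate the three properties on which the proof rests. One is acyclicity of the cluster-induced graph, which [6, Remark 7] infers from acyclicity of the task graph alone. We show that this inference fails, that the full assumptions of [6, Thm. 2] do imply the property, and that the other two properties do not suffice without it.

## II. Preliminaries and Problem Setting

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\otimes$ the Kronecker product, and $\mathbf 1$ a vector of ones. Absolute values of vectors and matrices, and inequalities between vectors, are taken entrywise. The symbols $\succ$ and $\succeq$ refer to the usual order on symmetric matrices.

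One external result is used [12, Ch. II, Thms. 2.1 and 3.1]. Let $F$ be continuous on a relatively open set $\Omega\subseteq\mathbb R_{\ge0}\times\mathbb R^n$. Then $\dot z=F(t,z)$ has a maximal solution from every $(0,z_0)\in\Omega$. If a maximal solution is defined on $[0,\tau)$ with $\tau<\infty$, then no compact subset of $\Omega$ contains its graph.

### A. Signal Temporal Logic (STL)

Each task $\phi_i$ has the form $G_{[a,b]}\psi_i$, $F_{[a,b]}\psi_i$ or $F_{[a,b]}G_{[a',b']}\psi_i$. Here $G$ means "always", $F$ means "eventually", and $\psi_i$ is a conjunction of predicates and negated predicates. The time window $\mathcal T_i$ of the task is, respectively, $[a,b]$, $\{t^*\}$ or $[t^*+a',t^*+b']$, for a chosen $t^*\in[a,b]$.

Let $\rho_i$ be the continuous robustness function of $\psi_i$, with conjunctions evaluated by the log-sum-exp lower approximation of the minimum. By the semantics of the operators,

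$$\rho_i(x(t))>0\ \text{ for all } t\in\mathcal T_i\quad\Longrightarrow\quad \phi_i\text{ is satisfied}.\tag{1}$$

### B. Multi-agent systems

The agents $i\in\mathcal V=\{1,\dots,N\}$ have states $x_i\in\mathbb R^{n_i}$, stacked in $x$, and dynamics

$$\dot x_i=f_i(x_i)+g_i(x_i)u_i+w_i(x,t).\tag{2}$$

**Assumption 1** ([6, Assumption 1]): $f_i$ and $g_i$ are locally Lipschitz, $g_ig_i^\top\succ0$ everywhere, and $w_i$ is continuous and bounded.

**Communication graph:** In the graph $\mathcal G_C=(\mathcal V,\mathcal E_C)$, let $\mathcal N_i^C$ be the neighbors of $i$ and $D_{ij}$ the distance from $i$ to $j$. The $k$-hop neighbors of $i$ are $\mathcal N_i^{k}:=\{p:2\le D_{ip}\le k\}$.

**Assumption 2** ([6, Assumptions 2, 3]): $\mathcal G_C$ is fixed, undirected and connected. Each agent knows its neighborhoods and relays the states of its neighbors to its neighbors.

**Task dependency graph:** The global task is $\phi=\wedge_i\phi_i$. The graph $\mathcal G_T=(\mathcal V,\mathcal E_T)$ has an edge $(i,j)$, $j\neq i$, when $\rho_i$ depends on $x_j$. The arguments of $\rho_i$ are $x_i$ and these $x_j$.

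**Assumption 3** ([6, Assumption 4]): $\mathcal G_T$ has no directed cycle.

### C. Prescribed performance functions

**Definition 1:** A *prescribed performance function* is a $\mathcal C^1$ function $r:\mathbb R_{\ge0}\to\mathbb R_{>0}$ such that $r$ and $\dot r$ are bounded.

A *funnel constraint* of width $r$ on a scalar $c$ is an inequality

$$-r(t)<c<\sigma r(t),\qquad\sigma\in\{0,1\}.\tag{3}$$

Observers will use $\sigma=1$ and tasks $\sigma=0$. When (3) holds, the normalized error, transformed error and feedback term are

$$e:=\frac cr,\qquad \epsilon:=T(e):=\ln\frac{1+e}{\sigma-e},\qquad q:=\frac{T'(e)\,\epsilon}{r}.\tag{4}$$

The chain rule and the bound $T'(e)=\frac1{1+e}+\frac1{\sigma-e}\ge1$ give

$$\frac{d}{dt}\frac{\epsilon^2}{2}=q\,(\dot c-\dot r e),\qquad|\epsilon|\le r|q|.\tag{5}$$

For several constraints, $c,r,e,\epsilon,q$ denote the stacked vectors. The next lemma contains the only Lyapunov argument of the paper.

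**Lemma 1:** Let $0<\tau\le\infty$. Let $c$ be locally absolutely continuous on $[0,\tau)$, let each of its components satisfy a funnel constraint there, and suppose that almost everywhere

$$\dot c=b(t)-A(t)q.\tag{6}$$

Suppose that $b$ and $A$ are bounded, and that $A$ is block lower triangular with diagonal blocks $A_{jj}(t)\succeq\lambda I$, for a fixed partition and a constant $\lambda>0$. Then $\epsilon$ is bounded on $[0,\tau)$.

*Proof:* Let $W:=\operatorname{diag}(\theta I,\theta^2I,\dots)$ with $\theta>0$, partitioned like $A$. Block $(j,j')$ of $WAW^{-1}$ is $\theta^{j-j'}A_{jj'}$. Thus the diagonal blocks are unchanged, and those below the diagonal tend to zero as $\theta\to0$, uniformly in $t$. Fix $\theta$ so small that $v^\top WAW^{-1}v\ge\frac\lambda2\|v\|^2$ for all $v$ and $t$.

Set $V:=\frac12\|W\epsilon\|^2$ and $v:=Wq$. The constant $\beta:=\sup_t\|W(b-\operatorname{diag}(\dot r)e)\|$ is finite because $|e|<\mathbf 1$. By (5) and (6),

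$$\dot V=v^\top W\bigl(b-\operatorname{diag}(\dot r)e\bigr)-v^\top WAW^{-1}v\le\beta\|v\|-\tfrac\lambda2\|v\|^2 .$$

If $R$ bounds all widths, (5) also gives $\|W\epsilon\|\le R\|v\|$. Hence $\dot V\le0$ whenever $\|W\epsilon\|\ge2\beta R/\lambda$, and so $\|W\epsilon(t)\|\le\max\{\|W\epsilon(0)\|,\,2\beta R/\lambda\}$. ∎

### D. Problem statement

**Problem 1:** Under the assumptions of [6, Thm. 2], show that the MAS (2), with the observer and controller of [6], has solutions for all $t\ge0$ and satisfies $\phi$.

Section III recalls the observer, and Section IV the clusters and task funnels. Section V states and proves the theorem. Section VI examines a four-agent example, and Section VII concludes.

## III. Decentralized State Observer

This section writes the $k$-hop PPSO in the notation of (4).

### A. $k$-hop induced graphs

Let $L_i$ be the Laplacian of the subgraph of $\mathcal G_C$ induced by $\mathcal N_i^k$. Let $H_i$ be diagonal with entries $(H_i)_{pp}:=|\mathcal N_p^C\cap\mathcal N_i^C|$, $p\in\mathcal N_i^k$, and set $M_i:=L_i+H_i$. If $\mathcal N_i^k$ is empty, all objects associated with it are omitted. The following is the usual argument for pinned Laplacians, cf. [13].

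**Lemma 2:** $M_i\succ0$.

*Proof:* We have $v^\top M_iv=\sum_{\{p,p'\}}(v_p-v_{p'})^2+\sum_p(H_i)_{pp}v_p^2$, where the first sum runs over the edges of the induced subgraph. Suppose this vanishes. Given $p\in\mathcal N_i^k$, take a shortest path $i,p_1,\dots,p_s=p$. Then $p_2,\dots,p_s\in\mathcal N_i^k$, and $p_1$ is a common neighbor of $i$ and $p_2$. Hence $v_p=v_{p_2}=0$. ∎

The same proof applies if $\mathcal N_i^k$ is defined through arbitrary paths of length $2$ to $k$ instead of shortest ones.

### B. Observer design

The number of hops is chosen so that

$$k\ge D_{ij}\quad\text{for all }(i,j)\in\mathcal E_T\setminus\mathcal E_C.\tag{7}$$

Each $p\in\mathcal N_i^k$ keeps an estimate $\hat x_i^p$ of $x_i$. Stack these estimates in $\hat{\mathbf x}_i$, and let $\tilde{\mathbf x}_i:=\hat{\mathbf x}_i-\mathbf 1\otimes x_i$. The *disagreement vector* is

$$\boldsymbol\xi_i:=\mathbf M_i\tilde{\mathbf x}_i,\qquad\mathbf M_i:=M_i\otimes I_{n_i}\succ0.\tag{8}$$

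Its components are given the funnel constraints $|\boldsymbol\xi_i|<\mathbf r_i(t)$. For desired error bounds $\boldsymbol\delta_i(t)$, the widths are chosen so that

$$|\mathbf M_i^{-1}|\,\mathbf r_i(t)\le\boldsymbol\delta_i(t)\quad\text{for all }t\ge0.\tag{9}$$

With $\mathbf q_i^{o}$ the vector of the corresponding feedback terms (4), the $k$-hop PPSO is

$$\dot{\hat{\mathbf x}}_i=-\mathbf q_i^{o}.\tag{10}$$

## IV. Cluster-induced Graph and Observer-based Task Satisfaction

This section records which variables each task uses and which funnel it must respect.

### A. Cluster-induced graph

The *clusters* $\mathcal V_1,\dots,\mathcal V_{N'}$ are the connected components of $(\mathcal V,\mathcal E_C\cap\mathcal E_T)$, with edge directions ignored. The task of cluster $l$ is $\phi_l^c:=\wedge_{i\in\mathcal V_l}\phi_i$. The *cluster-induced graph* $\mathcal G'$ has an edge $(l,l')$, $l\ne l'$, when a task of $\mathcal V_l$ depends on an agent of $\mathcal V_{l'}$.

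**Assumption 4** ([6, Assumption 6]): If $(i,j)\in\mathcal E_T$ and $i,j$ lie in the same cluster, then $(i,j)\in\mathcal E_C$.

### B. Observer-based task satisfaction

Let $\hat\rho_i$ be $\rho_i$ with $x_j$ replaced by $\hat x_j^i$ whenever $(i,j)\in\mathcal E_T\setminus\mathcal E_C$. These estimates exist by (7). By the definition of clusters and Assumption 4, the true states in $\hat\rho_i$ belong to the cluster of $i$, and the estimated ones belong to other clusters.

**Assumption 5** ([6, Assumption 8]): Each task has a margin $\nu_i$, which is a prescribed performance function or zero, such that along the closed loop

$$\hat\rho_i>\nu_i(t)\ \Longrightarrow\ \rho_i>0\tag{11}$$

at every time at which $|\tilde{\mathbf x}_j|<\boldsymbol\delta_j(t)$ for all $j$.

### C. Prescribed performance functions design

As in [6], a constant $\rho_i^{\max}$ and a prescribed performance function $\gamma_i$ are chosen so that

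$$\rho_i^{\max}<\sup\rho_i,\qquad\gamma_i<\rho_i^{\max}\ \text{on }\mathcal T_i,\qquad\Gamma_i:=\gamma_i-\nu_i>0\ \text{on }\mathbb R_{\ge0}.\tag{12}$$

The function $\Gamma_i$ is positive and inherits the other requirements of Definition 1 from $\gamma_i$ and $\nu_i$. The *task error* $\hat\rho_i-\rho_i^{\max}$ is given the funnel constraint

$$-\Gamma_i(t)<\hat\rho_i-\rho_i^{\max}<0,\tag{13}$$

whose feedback term (4) is denoted by $q_i$.

## V. Distributed Controller Design

In this notation, the controller of [6] is

$$u_i=-g_i(x_i)^\top\sum_{j\in\mathcal V_l}\frac{\partial\hat\rho_j}{\partial x_i}\,q_j,\qquad i\in\mathcal V_l.\tag{14}$$

Two assumptions remain to be stated.

**Assumption 6** ([6, Assumption 9]): For each $i$: (i) $\rho_i$ is concave, and $\partial\rho_i/\partial x_i$ vanishes only at global maximizers of $\rho_i$; (ii) $\rho_i$ is $\mathcal C^1$ away from its global maximizers; (iii) the superlevel sets of $\rho_i$ are bounded.

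**Assumption 7** ([6, Assumption 10]): All task and observer funnel constraints hold at $t=0$.

Let $z$ collect all states and estimates. Let $c(z)$ collect all task errors and disagreements, with components $c_\alpha$. Whenever the funnel constraints hold, $z$ lies in the closed set

$$\mathcal K:=\{z:-\bar r_\alpha\le c_\alpha(z)\le\sigma_\alpha\bar r_\alpha\ \text{for all }\alpha\},\qquad\bar r_\alpha:=\sup_t r_\alpha(t).$$

Assumption 6 will be used only through the following consequences.

**Lemma 3:** Assumption 6 and (12) imply:

- **(P1)** $\mathcal K$ is compact.
- **(P2)** Each $\hat\rho_i$ is $\mathcal C^1$ near $\mathcal K$, and $\partial\hat\rho_i/\partial x_i\ne0$ on $\mathcal K$.
- **(P3)** $\mathcal G'$ has no directed cycle.

*Proof:* On $\mathcal K$, condition (iii) bounds each $x_i$, and hence each $\hat{\mathbf x}_i=\mathbf 1\otimes x_i+\mathbf M_i^{-1}\boldsymbol\xi_i$. This gives (P1). On $\mathcal K$ we also have $\hat\rho_i\le\rho_i^{\max}<\sup\rho_i$, so (i) and (ii) give (P2).

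Finally, suppose that $\rho_i$ has arguments $y$ besides $x_i$. For every $y$, the function $\rho_i(\cdot,y)$ attains its maximum by (iii). The resulting point is a global maximizer of $\rho_i$ by (i) and (ii). The global maximizers thus form an unbounded set, contradicting (iii). Hence $\mathcal G'$ has no edges, which gives (P3). ∎

The last argument shows that Assumption 6, read literally, excludes collaborative tasks. The proof below makes no use of this restriction.

**Theorem 1:** Consider the MAS (2) with the observer (10) and the controller (14), designed according to (7), (9) and (12). Let Assumptions 1–5 and 7 hold. Let Assumption 6 hold or, more generally, let (P1)–(P3) hold. Then the closed loop has a solution, and every maximal solution is defined on $\mathbb R_{\ge0}$. Along every such solution:

1. all funnel constraints hold, and the transformed errors are bounded;
2. $|\tilde{\mathbf x}_i(t)|<\boldsymbol\delta_i(t)$ for all $i$ and $t$;
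3. every cluster task $\phi_l^c$, and hence $\phi$, is satisfied.

This contains [6, Thm. 2]. The feasibility condition [6, Assumption 7] is not needed.

*Proof:* By Lemma 3, we may assume (P1)–(P3). Step A puts the closed loop in the form (6), Step B applies Lemma 1, and Step C reads off the conclusions.

**Step A (triangular form):** By (P3), number the clusters so that every edge of $\mathcal G'$ points to a lower number. Order the blocks of $z$ as follows: the state of cluster 1, then each $\hat{\mathbf x}_i$ with $i\in\mathcal V_1$, then the state of cluster 2, then each $\hat{\mathbf x}_i$ with $i\in\mathcal V_2$, and so on. Order $c$ and $q$ in the same way, pairing the state of a cluster with its task errors, and $\hat{\mathbf x}_i$ with $\boldsymbol\xi_i$.

Let $\Theta_l:=\operatorname{diag}(g_ig_i^\top)_{i\in\mathcal V_l}\succ0$. Let the columns of $\Lambda_l$ be the gradients of $\hat\rho_j$, $j\in\mathcal V_l$, with respect to the state of cluster $l$. Then (2), (10) and (14) read

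$$\dot z=d(t,z)-B(z)q.\tag{15}$$

Here $d$ consists of the terms $f_i+w_i$ and zeros. The matrix $B$ is block diagonal, with block $\Theta_l\Lambda_l$ for a cluster and $I$ for an observer.

The Jacobian $J:=\partial c/\partial z$ is block lower triangular, with diagonal blocks $\Lambda_l^\top$ and $\mathbf M_i$. Indeed, the task errors of a cluster involve only its own state and estimates of agents in earlier clusters, while $\boldsymbol\xi_i$ involves only $\hat{\mathbf x}_i$ and the earlier variable $x_i$. Therefore

$$\dot c=Jd-Aq,\qquad A:=JB,\tag{16}$$

and $A$ is block lower triangular, with diagonal blocks $\Lambda_l^\top\Theta_l\Lambda_l$ and $\mathbf M_i$.

These blocks are positive definite on $\mathcal K$. For $\mathbf M_i$, this is Lemma 2. For a cluster, take $v=(v_j)_{j\in\mathcal V_l}\ne0$. By Assumption 3, there is an $i$ with $v_i\ne0$ such that no other task $j$ with $v_j\neq0$ depends on $x_i$. The $x_i$-component of $\Lambda_lv$ is then $v_i\,\partial\hat\rho_i/\partial x_i$, which is nonzero by (P2). Hence $v^\top\Lambda_l^\top\Theta_l\Lambda_lv>0$.

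**Step B (funnel invariance):** Let $\Omega\subseteq\mathbb R_{\ge0}\times\mathcal K$ be the set of pairs $(t,z)$ at which all funnel constraints hold. It is open relative to $\{t\ge0\}$, and the right-hand side of (15) is continuous on it. By Assumption 7, a maximal solution exists. Take any such solution, defined on $[0,\tau)$.

Since $\mathcal K$ is compact, $A$ and $J$ are bounded on it, and the diagonal blocks of $A$ are uniformly positive definite there. By Assumption 1, $d$ is bounded on $\mathbb R_{\ge0}\times\mathcal K$. Lemma 1 applied to (16) thus gives a constant $E$ with $|\epsilon_\alpha|\le E$ on $[0,\tau)$ for all $\alpha$.

If $\tau$ were finite, the graph of the solution would lie in

$$\bigl\{(t,z)\in[0,\tau]\times\mathcal K:\ c_\alpha(z)/r_\alpha(t)\in T_\alpha^{-1}([-E,E])\ \text{for all }\alpha\bigr\}.$$

This is a compact subset of $\Omega$, which contradicts maximality. Hence $\tau=\infty$, and claim 1 holds.

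**Step C (task satisfaction):** By (8), claim 1 and (9),

$$|\tilde{\mathbf x}_i|\le|\mathbf M_i^{-1}|\,|\boldsymbol\xi_i|<|\mathbf M_i^{-1}|\,\mathbf r_i\le\boldsymbol\delta_i.$$

The middle inequality is strict because $\mathbf M_i^{-1}$ has no zero row. This is claim 2. For $t\in\mathcal T_i$, (13) and (12) give

$$\hat\rho_i>\rho_i^{\max}-\gamma_i(t)+\nu_i(t)>\nu_i(t).$$

Thus $\rho_i>0$ on $\mathcal T_i$ by (11), and (1) gives claim 3. ∎

**Remark 1:** Properties (P1)–(P3) are compatible with collaborative tasks. Property (P2) uses only (12) and conditions (i) and (ii) of Assumption 6. Property (P1) holds whenever, for each $i$, a lower bound on $\rho_i$ together with a bound on its other arguments bounds $x_i$. Indeed, the estimation errors are bounded on $\mathcal K$, so the states can be bounded one at a time along $\mathcal G_T$. This covers predicates bounding the distance of $x_i$ from a fixed point or another agent, and the tasks augmented by a norm bound in [6, Remark 9]. Without Assumption 6, property (P3) must be checked on the graphs.

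**Remark 2:** For a conjunction $\psi_i=\wedge_j\psi_{i,j}$, [6, Remark 8] takes $\Gamma_i>0$ to be the smooth minimum of separately designed widths $\Gamma_{i,j}$. This function satisfies Definition 1, since $\Gamma_i\le\Gamma_{i,j}$ and $\dot\Gamma_i$ is a convex combination of the $\dot\Gamma_{i,j}$. Steps A and B are unchanged and give $\hat\rho_{i,j}\ge\hat\rho_i>\rho_i^{\max}-\Gamma_{i,j}$. Step C then applies to each conjunct.

**Remark 3:** The observer result [6, Thm. 1] was not used, but it also follows from Lemma 1. Its assumptions make $\dot x_i$ bounded, so $\dot{\boldsymbol\xi}_i=-\mathbf M_i(\mathbf 1\otimes\dot x_i)-\mathbf M_i\mathbf q_i^o$ is the one-block case of (6). Continuation and the error bound follow as in Steps B and C.

## VI. Case Study

The following example applies Theorem 1 to collaborative tasks and shows that (P3) cannot be omitted from (P1)–(P3).

Four scalar agents $\dot x_i=u_i+w_i$, with $w_1=1$ and $w_2=w_3=w_4=0$, communicate along the path $2-1-3-4$. With $k=2$, every $M_i$ equals $1$, and we take $\mathbf r_i=\boldsymbol\delta_i=0.1$. Define

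$$h(s):=\begin{cases}5-|s-2|,&|s-2|\ge\frac12,\\ \frac{19}4-(s-2)^2,&|s-2|<\frac12.\end{cases}$$

This function is concave, $\mathcal C^1$ and $1$-Lipschitz. The tasks are $\phi_i=G_{[0,20]}(h(s_i)\ge0)$, where

$$s_1=x_1+x_2-10x_4,\quad s_2=x_2,\quad s_3=x_3+x_4-\kappa x_2,\quad s_4=x_4,$$

and $\kappa\in\{0,10\}$. In both cases $\mathcal G_T$ is acyclic, and the clusters are $\{1,2\}$ and $\{3,4\}$.

Take $\rho_i^{\max}=4$, $\gamma_i=3$ and $\nu_i=1$, so that $\Gamma_i=2$. Write $\hat s_i$ for $s_i$ evaluated with estimates. The error bounds give $|\hat s_i-s_i|<1$, so (11) holds. Start with exact estimates, $x_2=x_4=\frac12$ and $s_1=s_3=0$. Then Assumptions 1–5, 6(i), 6(ii) and 7 hold, and so do (P1) and (P2) by Remark 1.

For $\kappa=0$, the graph $\mathcal G'$ has one edge, and Theorem 1 guarantees that $\phi$ is satisfied.

For $\kappa=10$, the graph $\mathcal G'$ is a cycle of length two, although $\mathcal G_T$ is acyclic. Along any solution in $\Omega$, continuity and (13) force $|\hat s_i|<1$. In that range $h'=1$ and $q_i=\chi(\hat s_i)$, where

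$$\chi(s):=\frac{2}{1-s^2}\ln\frac{1+s}{1-s}$$

is odd and increasing. The inputs are $u_1=-q_1$, $u_2=-q_1-q_2$, $u_3=-q_3$ and $u_4=-q_3-q_4$. Hence $y:=x_1-x_2+x_3-x_4$ satisfies

$$\dot y=1+\chi(x_2)+\chi(x_4),\qquad|y-8(x_2+x_4)|=|s_1+s_3|<4.$$

The second relation gives $y<20$. It also shows that $y\ge4$ implies $x_2+x_4>0$, and therefore $\dot y>1$. Since $y(0)=8$, we obtain $8+t\le y(t)<20$. Every maximal solution thus ends at some $\tau\le12$, before the task window closes.

This example does not contradict [6, Thm. 2], because Assumption 6(iii) fails for $\rho_1$ and $\rho_3$.

## VII. Conclusions

We proved the task satisfaction theorem of [6] under its original assumptions by writing the observers and controllers as one block-triangular system and applying one weighted Lyapunov inequality. The same proof covers collaborative tasks when the regularity assumption of [6] is replaced by (P1)–(P3). In that setting, acyclicity of the task graph cannot substitute for acyclicity of the cluster-induced graph. A natural next question is which cyclic cluster dependencies the controller can tolerate.
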